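\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}
\usepackage{mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Simultaneous right tail bounds for coupled Galton-Watson processes with bounded offspring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fernley and Jacob bounded the right tail of the Galton-Watson martingale $W_n=Z_n/m^n$ by $c_1\exp\{-c_2\frac{m-1}{m}\frac xd\}$, for every offspring distribution on $\{0,\ldots,d\}$ with mean $m>1$. We couple all these processes on a common genealogy, with i.i.d.\ randomness attached to the individuals, and ask whether the supremum over offspring distributions can be moved inside the probability. Under the quantile coupling it can if $d=2$, and also if $m\ge m_0>1$, with constants depending only on $m_0$. For fixed $d\ge3$ it cannot under \emph{any} such coupling: as $m\downarrow1$, for each $\theta<\binom{d-1}2$, the supremum of the martingale limits exceeds
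\[
\frac{\theta}{m-1}\log\frac1{m-1}
\]
with probability bounded away from zero. The constant $\binom{d-1}2$ is optimal. For the quantile coupling and $d\ge3$ we also identify the cause. The \emph{critical} offspring distributions whose tree is infinite form a random set of Hausdorff dimension $d-2$, and the supremum of the martingales, divided by $\frac1{m-1}\log\frac1{m-1}$, converges in probability to $(d-2)/2$ times the largest variance in this set.
\end{abstract}

\section{Introduction}

Let $(Z_n)_{n\ge0}$ be a Galton-Watson process with one ancestor, whose offspring distribution is carried by $\{0,\ldots,d\}$ and has mean $m>1$. Write $W_\infty$ for the limit of the martingale $W_n=Z_n/m^n$, see \cite{AN}. For a given distribution, the asymptotics of $\p(W_\infty\ge x)$ as $x\to\infty$ follow from the work of Harris~\cite{Harris}, Biggins and Bingham~\cite{BB}, and Fleischmann and Wachtel~\cite{FW}. Nonasymptotic bounds were obtained by Johnson and Pek\"oz~\cite{JP} under a shape condition on the distribution, and by Fernley and Jacob~\cite{FJ} in terms of $m$ and $d$ alone. The latter found absolute constants $c_1,c_2>0$ such that, for all $n\le\infty$ and $x\ge0$,
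\begin{equation}\label{eq:FJ}
\p(W_n\ge x)\le c_1\exp\left\{-c_2\frac{m-1}m\frac xd\right\}.
\end{equation}

The right-hand side is the same for all offspring distributions, but the distribution has to be chosen before the randomness is seen. In this note we ask how much of \eqref{eq:FJ} remains if it is chosen afterwards, that is, if the supremum over distributions is taken inside the probability.

This requires a coupling. We identify the distribution of a variable $\xi\in\{0,\ldots,d\}$ with the vector $q_i=\p(\xi\ge i)$, $1\le i\le d$. Its mean is then the $\ell^1$ norm $\|q\|$, and its variance is $\sigma^2(q)=\sum_i(2i-1)q_i-\|q\|^2$. Set
\[
Q=\{q:\ 1\ge q_1\ge\cdots\ge q_d\ge0\},\qquad Q_m=\{q\in Q:\ \|q\|=m\}.
\]
An individual is a finite word $v$ of positive integers. A \emph{genealogical coupling} is given by a family $(S^q)_{q\in Q}$ of random sets of positive integers, with arbitrary joint law, such that $\#S^q$ has distribution $q$. Each individual $v$ receives an independent copy $(S^q_v)_{q\in Q}$. The tree $T^q$ contains the empty word, and contains $vi$ if and only if $v\in T^q$ and $i\in S^q_v$. It is a Galton-Watson tree with offspring distribution $q$. We write $T^q_n$ for its $n$th generation, and define $Z^q_n$, $W^q_n$ and $W^q_\infty$ accordingly.

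The basic example is the \emph{quantile coupling}, in which the individuals carry independent uniform labels $U_v\in(0,1)$ and
\[
S_v^q=\{i\le d:\ U_v\le q_i\}.
\]

Our first result is a lower bound valid for all genealogical couplings. Throughout, $\eps=m-1$.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $\eta\in(0,1)$. There is $c=c(d,\eta)>0$ with the following property. For $0<\eps\le c$ there is a finite set $\Gamma\subset Q_m$ such that, for every genealogical coupling and all $0\le x\le c\eps^{-2}$,
\[
\p\Big(\max_{q\in\Gamma}W^q_\infty\ge x\Big)\ge c\min\left\{1,\ \eps^{-(d-2)}\exp\left\{-(1+\eta)\frac{2\eps x}{d-1}\right\}\right\}.
\]
\end{theorem}

Take $x=\theta\eps^{-1}\log(1/\eps)$ with $0<\theta<\binom{d-1}2$, and $\eta$ small. The probability then stays bounded away from zero as $\eps\to0$, while the right-hand side of \eqref{eq:FJ} tends to zero. So for $d\ge3$ no genealogical coupling satisfies the simultaneous version of \eqref{eq:FJ}, even with constants depending on $d$.

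The quantile coupling gives a matching upper bound. For this coupling put\footnote{For closed $A\subset Q$, the quantity $\max_{q\in A}Z_n^q$ is an upper semicontinuous function of finitely many labels. The suprema in this note are therefore measurable.}
\[
W^*(m)=\sup_{q\in Q_m}\ \sup_{n\ge0}W_n^q.
\]

\begin{theorem}\label{thm:upper}
Consider the quantile coupling.
\begin{enumerate}
\item[(i)] For $\eta\in(0,1)$ there is $C=C(\eta)$ such that, for all $d\ge2$, $m\in(1,d]$ and $x\ge0$,
\[
\p(W^*(m)\ge x)\le C^d\left(\frac m{m-1}\right)^{d-2}\exp\left\{-(1-\eta)\frac{2(m-1)x}{d-1}\right\}.
\]
\item[(ii)] For $m_0>1$ there are $c_1,c_2>0$, depending only on $m_0$, such that for all $d\ge2$, $m\in[m_0,d]$ and $x\ge0$,
\[
\p(W^*(m)\ge x)\le c_1e^{-c_2x/d}.
\]
\end{enumerate}
\end{theorem}

Thus \eqref{eq:FJ} does improve to a simultaneous bound when $d=2$, and also uniformly in $d$ when $m$ stays away from $1$. The failure for $d\ge3$ originates at criticality. Still in the quantile coupling, let
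\[
\Ex=\{q\in Q_1:\ T^q\text{ is infinite}\},\qquad \Sigma=\max_{q\in\Ex}\sigma^2(q).
\]
The set $\Ex$ is compact, being the intersection of the closed sets $\{q\in Q_1:Z_n^q>0\}$. It always contains the degenerate distribution $(1,0,\ldots,0)$. Any other given $q\in Q_1$ almost surely lies outside $\Ex$.

\begin{theorem}\label{thm:limit}
Let $d\ge3$ and consider the quantile coupling. Almost surely, $\Ex$ has Hausdorff dimension $d-2$ and $0<\Sigma<d-1$. We have $\p(\Sigma>s)>0$ for every $s<d-1$, and as $m\downarrow1$,
\[
\frac{\eps\,W^*(m)}{\log(1/\eps)}\longrightarrow\frac{d-2}2\,\Sigma\qquad\text{in probability.}
\]
\end{theorem}

The closest earlier work that we know on coupled martingales is by Mailler and Marckert~\cite{MM}. They prove a functional Kesten-Stigum theorem for increasing one-parameter families, with the mean ranging over compact subsets of $(1,\infty)$. Here the family $Q_m$ has dimension $d-1$ for $m<d$, no two of its members are comparable, and the new behaviour occurs as $m\downarrow1$.

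The set $\Ex$ is an analogue of the exceptional times of dynamical percolation on trees, studied by H\"aggstr\"om, Peres and Steif~\cite{HPS} and by Khoshnevisan~\cite{Kh}. From that theory we borrow the idea of integrating the generation size over the parameter and computing a second moment. Our estimates for a single distribution use classical tools, namely linear fractional comparison as in~\cite{Ag} and exponential martingales as in~\cite{NV}. They are large deviation forms of the near-critical exponential approximation of~\cite{FQV}. Chaining with brackets comes from empirical process theory~\cite{VW}.

\begin{remark}
Fix $d\ge3$ and $a,b>0$, and consider a bound $C\eps^{-a}e^{-b\eps x/(d-1)}$ on the tail of the supremum, for all small $\eps$ and all $x\ge0$. For any genealogical coupling, Theorem~\ref{thm:lower} forces $b\le2$ and $a\ge b(d-2)/2$. For the quantile coupling, such a bound holds whenever both inequalities are strict: raise the bound of Theorem~\ref{thm:upper}(i) to a suitable power less than one. We do not claim that the factor $C^d$ is optimal as $d\to\infty$.
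\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} needs some restriction on the coupling, since otherwise the variables $W_\infty^q$ could be made comonotone. We do not treat couplings that reuse the randomness according to rank within each generation, as these do not preserve the identity of individuals.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Informally, two trees with equal means and with parameters much further apart than $1/n$ share almost no individuals of generation $n$. The union of all the trees should therefore contain about $n^{d-1}$ such individuals. For $n$ a small multiple of $1/\eps$, the factor $m^n$ is still close to $1$, and each of these individuals has an independent chance to produce a large martingale limit.

In this section, the constants $c,C$ may depend on $d$, $s$ and $\eta$, but not on $m$, $n$, $x$ or the coupling. Let $\F_n$ be generated by the variables attached to the individuals of generations less than $n$.

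The set $Q_1$ is a simplex of dimension $d-1$, on which $\sigma^2(q)=2\sum_i(i-1)q_i$ is linear. The maximum of $\sigma^2$ on $Q_1$ is $d-1$, attained only by the distribution carried by $\{0,d\}$. For $0<s<d-1$, the set
\[
O_s=\{q\in Q_1:\ \sigma^2(q)>s\}
\]
is thus nonempty, convex and relatively open. Every $q\in O_s$ satisfies $s\le2d(1-q_1)$. Hence, for $\eps\le s/(2d)$,
\begin{equation}\label{eq:scale}
mq\in Q_m\quad\text{and}\quad\sigma^2(mq)=m(\sigma^2(q)-\eps)\ge s-\eps\qquad\text{for all }q\in O_s.
\end{equation}
The first lemma below counts the chances, and the second bounds the probability of each.

\begin{lemma}\label{lem:union}
Let $d\ge3$ and $0<s<d-1$. There is $c>0$ such that, for $0<\eps\le c$, $n\ge1/c$ and $\Gamma=\{mq:\ q\in O_s\cap n^{-1}\Z^d\}$, every genealogical coupling satisfies
\[
\p\Big(\#\bigcup_{q\in\Gamma}T_n^q\ge cn^{d-1}\Big)\ge c.
\]
\end{lemma}

\begin{lemma}\label{lem:single}
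Let $d\ge2$, $s>0$ and $\eta\in(0,1)$. There is $c>0$ such that, for $0<\eps\le c$, for $q\in Q_m$ with $\sigma^2(q)\ge s$, and for $0\le x\le c\eps^{-2}$,
\[
\p(W^q_\infty\ge x)\ge c\eps\exp\{-(1+\eta)2\eps x/s\}.
\]
\end{lemma}

We first deduce the theorem. Let $\Gamma\subset Q_m$ be countable, and let $V$ be a finite $\F_n$-measurable subset of $\bigcup_{q\in\Gamma}T_n^q$. For $v\in V$, let $q(v)$ be the first element of $\Gamma$, in a fixed enumeration, with $v\in T^{q(v)}$. Given $\F_n$, the subtrees of $T^{q(v)}$ rooted at the individuals $v\in V$ are independent Galton-Watson trees. If the one rooted at $v$ has martingale limit at least $m^nx$, then $W_\infty^{q(v)}\ge x$. Therefore
\begin{equation}\label{eq:trials}
\p\big(W^q_\infty<x\text{ for all }q\in\Gamma\ \big|\ \F_n\big)\le\exp\Big\{-\#V\inf_{q\in\Gamma}\p(W_\infty^q\ge m^nx)\Big\}.
\end{equation}

Choose $\alpha>0$ with $(1+\alpha)e^{2\alpha}\le1+\eta$ and set $n=\lfloor\alpha/\eps\rfloor$, so that $m^n\le e^\alpha$. Use \eqref{eq:scale} and apply Lemma~\ref{lem:single} with $(se^{-\alpha},\alpha)$ in place of $(s,\eta)$. For $\eps\le c$ and $x\le c\eps^{-2}$, this gives
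\begin{equation}\label{eq:chance}
\inf_{q\in O_s}\p(W_\infty^{mq}\ge m^nx)\ge c\eps\exp\{-(1+\eta)2\eps x/s\}.
\end{equation}
Now take $\Gamma$ from Lemma~\ref{lem:union} and $V=\bigcup_{q\in\Gamma}T^q_n$. Since $1-e^{-y}\ge\frac12\min\{1,y\}$, we obtain
\[
\p\Big(\max_{q\in\Gamma}W^q_\infty\ge x\Big)\ge c\min\left\{1,\ \eps^{-(d-1)}\,\eps\,e^{-(1+\eta)2\eps x/s}\right\}.
\]
Theorem~\ref{thm:lower} follows on replacing $\eta$ by $\eta/2$ and taking $s$ close to $d-1$.

\begin{proof}[Proof of Lemma~\ref{lem:union}]
For $q,q'\in Q_m$, where for now $m\ge1$, set
\[
\rho=\E\#(S^q\cap S^{q'}),\qquad \tau=\E\#\{(i,j)\in S^q\times S^{q'}:\ i\ne j\}\le d^2.
\]
Whatever the coupling,
\begin{equation}\label{eq:overlap}
\rho\le\E\min\{\#S^q,\#S^{q'}\}\le\sum_i\min\{q_i,q_i'\}=m-\tfrac12\|q-q'\|.
\end{equation}
Sorting pairs of individuals by the generation $j$ of their last common ancestor, we get
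\begin{equation}\label{eq:twopoint}
\E\#(T_n^q\cap T_n^{q'})=\rho^n,\qquad
\E[Z_n^qZ_n^{q'}]=\rho^n+\tau\sum_{j=0}^{n-1}\rho^jm^{2(n-j-1)}.
\end{equation}

Fix $q\in\Gamma$. Each $q'\in\Gamma$ equals $q+mz/n$ for some $z\in\Z^d$ with zero sum. Let $r=\max_{i<d}|z_i|\le n$. Only $q'=q$ has $r=0$, and each value $r\ge1$ corresponds to at most $Cr^{d-2}$ points $q'$. By \eqref{eq:overlap} we have $\rho/m\le1-r/(2n)$, so
\[
\E\#(T_n^q\cap T_n^{q'})\le m^ne^{-r/2},\qquad
\E[W_n^qW_n^{q'}]\le d^2\min\{n+1,\,2n/r\}.
\]
Summed over $q'$, these bounds give at most $Cm^n$ and $Cn^{d-1}$ respectively. The second sum is where we need $d\ge3$. Also $\#\Gamma\ge cn^{d-1}$ for large $n$, because $O_s$ has nonempty interior in the hyperplane $\sum_iq_i=1$. Hence the variables
\[
X=\sum_{q\in\Gamma}W_n^q,\qquad D=\sum_{q,q'\in\Gamma}\#(T_n^q\cap T_n^{q'})
\]
satisfy $\E X=\#\Gamma$, $\E X^2\le C(\#\Gamma)^2$ and $\E D\le Cm^n\#\Gamma$.

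By the Paley-Zygmund and Markov inequalities, with probability at least $1/(8C)$ we have both $X\ge\#\Gamma/2$ and $D\le8C^2m^n\#\Gamma$. Apply the Cauchy-Schwarz inequality to the function $v\mapsto\#\{q\in\Gamma:v\in T_n^q\}$. On this event it gives
\[
\#\bigcup_{q\in\Gamma}T_n^q\ge\frac{(m^nX)^2}D\ge\frac{\#\Gamma}{32C^2}.\qedhere
\]
\end{proof}

For Lemma~\ref{lem:single} we need a maximal inequality, which will also serve in the next section.

\begin{lemma}\label{lem:max}
Let $p\in Q$ with $\|p\|>1$, and let $\eta\in(0,1)$ and $B>0$ satisfy
\begin{equation}\label{eq:cond}
2(\|p\|-1)B\ge\min\big\{d-1,\ \sigma^2(p)e^{d/(\eta B)}\big\}.
\end{equation}
Let $0<\eta^2b\le a<b$. A Galton-Watson process with offspring distribution $p$ and $Z_0=z\le a$ satisfies
\[
\p\big(Z_n\ge b\|p\|^n\text{ for some }n\big)\le\frac za\exp\Big\{-\frac{(\sqrt b-\sqrt a)^2}B\Big\}.
\]
\end{lemma}

\begin{proof}
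Write $\mu=\|p\|$, $\beta=(\mu-1)B$ and $g(\lambda)=\log\E e^{\lambda\xi}$, where $\xi$ has distribution $p$. We claim that
\begin{equation}\label{eq:fractional}
g(\lambda)\le\frac{\mu\lambda}{1-\beta\lambda}\qquad\text{if }0\le\lambda<\frac1\beta\text{ and }\lambda\le\frac1{\eta B}.
\end{equation}
Recall that $g'$ and $g''$ are the mean and variance of the exponentially tilted distribution, and that $g'\ge\mu>1$.

If $2\beta\ge d-1$, then $g''\le g'(d-g')\le2\beta g'$. Hence $g(\lambda)\le\mu(e^{2\beta\lambda}-1)/(2\beta)$, and \eqref{eq:fractional} follows from $e^y-1\le y/(1-y/2)$ for $0\le y<2$. Otherwise \eqref{eq:cond} gives, for $\lambda\le1/(\eta B)$,
\[
g''(\lambda)\le\E[(\xi-\mu)^2e^{\lambda\xi}]\le\sigma^2(p)e^{d\lambda}\le2\beta.
\]
Then $g(\lambda)\le\mu\lambda+\beta\lambda^2$, which again implies \eqref{eq:fractional}.

Set $u_0=B\sqrt a/(\sqrt b-\sqrt a)\ge\eta B$ and $u_n=\mu^n(u_0+B)-B$. Then $u_{n+1}=\mu u_n+\beta$, so \eqref{eq:fractional} gives $g(1/u_{n+1})\le1/u_n$. Thus $e^{Z_n/u_n}-1$ is a nonnegative supermartingale. If $Z_n\ge b\mu^n$, then $Z_n/u_n\ge b/(u_0+B)$. By the maximal inequality and convexity, the probability in question is at most
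\[
\frac{e^{z/u_0}-1}{e^{b/(u_0+B)}-1}\le\frac za\cdot\frac{e^{a/u_0}-1}{e^{b/(u_0+B)}-1}.
\]
Finally, $b/(u_0+B)-a/u_0=(\sqrt b-\sqrt a)^2/B$, and $(e^y-1)/(e^{y'}-1)\le e^{y-y'}$ for $0<y\le y'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Choose $\zeta\in(0,1/10)$ with $(1+2\zeta)/(1-\zeta)\le1+\eta$. Then choose $\omega\in(0,\zeta)$ so small that
\begin{equation}\label{eq:omega}
e^\omega(1-6\omega)^{-1/2}<e^{\zeta^2/8}.
\end{equation}
Write $W=W^q_\infty$, $B=\sigma^2(q)/(2\eps)\ge s/(2\eps)$ and $G(t)=B\,\p(W>Bt)$.

For small $\eps$, condition \eqref{eq:cond} holds with $(q,\omega,(1+\omega)B)$ in place of $(p,\eta,B)$, and $\omega^2B\ge1$. For $t\ge1$, Lemma~\ref{lem:max} with $b=Bt$, $a=\omega^2b$ and $z=1$ yields
\begin{equation}\label{eq:G}
G(t)\le\omega^{-2}t^{-1}e^{-(1-3\omega)t}.
\end{equation}
This also holds for $0<t<1$, since $G(t)\le1/t$ by Markov's inequality. In particular $W$ has all moments.

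We next bound $w_j=\E[W^j]/j!$ from below. We have $w_1=1$, and $mW$ is distributed as a sum of $Z_1$ independent copies of $W$. Expand the $j$th power of this sum and keep the terms involving at most two copies. As $\E\binom{Z_1}2\ge\sigma^2(q)/2=\eps B$, we get
\[
(m^j-m)w_j\ge\eps B\sum_{i=1}^{j-1}w_iw_{j-i},\qquad j\ge2.
\]
Since $m^j-m\le(j-1)\eps m^{j-1}$, induction gives $w_{j+1}\ge(Be^{-\omega})^j$ for $1\le j\le\omega/\eps$. Let $Y$ have the Gamma density $t^{j-1}e^{-t}/(j-1)!$. Using $\E[W^{j+1}]=(j+1)B^j\int_0^\infty t^jG(t)\,dt$, we can rewrite this bound as
\begin{equation}\label{eq:gamma}
\E[Ye^YG(Y)]\ge je^{-\omega j}.
\end{equation}

The Chernoff bound gives $\p(|Y-j|>\zeta j)\le2e^{-\zeta^2j/4}$. By \eqref{eq:G} and the Cauchy-Schwarz inequality, this event contributes at most
\[
\sqrt2\,\omega^{-2}(1-6\omega)^{-j/2}e^{-\zeta^2j/8}
\]
to the expectation in \eqref{eq:gamma}. By \eqref{eq:omega}, that is at most $\frac12je^{-\omega j}$ once $j\ge j_0=j_0(\eta)$. The complementary event contributes at most $2je^{(1+\zeta)j}G((1-\zeta)j)$. Therefore
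\[
G((1-\zeta)j)\ge\tfrac14e^{-(1+2\zeta)j},\qquad j_0\le j\le\omega/\eps.
\]
Take $j=j_0+\lceil x/((1-\zeta)B)\rceil$, which lies in this range if $c$ is small enough. The lemma follows, since $2\eps/d^2\le1/B\le2\eps/s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

From now on we use the quantile coupling. It is monotone: if $q\le p$ coordinatewise, then $T^q\subset T^p$. We may thus round $q$ upwards to one of finitely many distributions. Rounding increases the mean, so it has to become finer as the generations pass. The number of cases then grows, but the growth of the population makes late deviations so unlikely that a union bound still works.

Fix $\eta\in(0,1/10]$ and set
\[
\kappa=\frac{m-1}m,\qquad L=\left\lceil\frac{\log(512/\eta^2)}{\log m}\right\rceil,\qquad h_\ell=\frac{\eta\,4^{-\ell}}L\quad(\ell\ge0).
\]
In this section $C$ depends only on $\eta$. As $\kappa\le\log m\le\eps$, we have $L\le C/\kappa$ and $h_0\le\eps$. A \emph{rounding scheme} is a sequence of maps $q\mapsto q^{(\ell)}$ from $Q_m$ to $Q$ such that
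\[
q\le q^{(\ell+1)}\le q^{(\ell)},\qquad\|q^{(\ell)}\|\le me^{h_\ell}.
\]
We write $N_\ell$ for the number of values taken by the $\ell$th map.

\begin{lemma}\label{lem:round}
There is a rounding scheme with $N_\ell\le(12e/h_\ell)^{d-1}$ for all $\ell$. There is another with $\log N_\ell\le2+6h_\ell^{-1}\log(3d/h_\ell)$ for all $\ell$.
\end{lemma}

\begin{lemma}\label{lem:chain}
Fix a rounding scheme and a closed set $A\subset Q_m$. Suppose that \eqref{eq:cond} holds for $p=q^{(\ell)}$, for all $q\in A$ and $\ell\ge0$. Then, for $x\ge\eta^{-2}$ and every integer $\ell_0\ge0$,
\begin{multline*}
\p\Big(\sup_{q\in A}\sup_nW_n^q>x\Big)\le\frac{2(1+\log d)^{\ell_0L}}x\,\mathbf 1_{\{\ell_0\ge1\}}\\
+\frac2{\eta^2x}\sum_{\ell\ge\ell_0}N_\ell\exp\left\{-(1-5\eta)16^\ell\frac xB\right\}.
\end{multline*}
\end{lemma}

We again deduce the theorem first. Its bounds are continuous in $x$, so it suffices to treat the event $\{W^*(m)>x\}$.

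Take the first scheme, for which $N_\ell\le(C4^\ell/\kappa)^{d-1}$, and $\ell_0=0$. Note that $(1-5\eta)(16^\ell-1)\ge7\ell$ and $\sum_{\ell\ge0}(4^de^{-7d})^\ell\le2$. Under the hypothesis of Lemma~\ref{lem:chain}, we therefore have
\begin{equation}\label{eq:main}
\p\Big(\sup_{q\in A}\sup_nW_n^q>x\Big)\le\frac{C^d}{\kappa^{d-1}x}\,e^{-(1-5\eta)x/B}\qquad\text{for }x\ge\max\{dB,\eta^{-2}\}.
\end{equation}
That hypothesis holds for $A=Q_m$ and $B=\frac{d-1}{2(m-1)}$. With this choice, $x\ge dB$ implies $1/x\le2\kappa$, so \eqref{eq:main} is the bound in (i) with $5\eta$ in place of $\eta$. For the remaining values of $x$ we have $x/B\le d+2\eta^{-2}$, because $B\ge1/2$. The bound in (i) then exceeds $1$ if $C$ is large. This proves (i).

For (ii), keep $A$ and $B$, and take $\eta=1/10$ and the second scheme. Now $L$ is bounded in terms of $m_0$, so $\log N_\ell\le K8^\ell\log d$ for some $K=K(m_0)\ge2$. Put
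\[
t=(m_0-1)x/d\le(1-5\eta)x/B.
\]
By enlarging $c_1$ we may assume that $t\ge1$ and $x\ge100d$, so that $2/(\eta^2x)\le1$.
\begin{itemize}
\item If $t\ge2K\log d$, take $\ell_0=0$. Lemma~\ref{lem:chain} gives the bound $\sum_{\ell\ge0} e^{-16^\ell t/2}\le2e^{-t/2}$.
\item If $t<2K\log d$, take $\ell_0=\lceil\log_2(2K\log d)\rceil$. The series is then at most $\sum_{\ell\ge1}d^{-K8^\ell}\le1/d$. Moreover $(1+\log d)^{\ell_0L}=d^{o(1)}$ as $d\to\infty$. The whole bound is thus at most $K'd^{-1/2}\le K'e^{-t/(4K)}$, with $K'=K'(m_0)$.
\end{itemize}
This proves (ii).

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $h=h_\ell$. For the first scheme, let $\delta=mh/d$ and $q_i^{(\ell)}=\min\{1,\delta\lceil q_i/\delta\rceil\}$. The grids are nested and $\|q^{(\ell)}\|\le m(1+h)$, so this is a rounding scheme. The sum $R$ of the integers $\lceil q_i/\delta\rceil$ lies in $[d/h,d/h+d)$, so it takes at most $d\le2^{d-1}$ values. For each of them, the number of possible vectors is at most $\binom{R+d-1}{d-1}\le(6e/h)^{d-1}$.

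For the second scheme, let $g=h/3$. Group the indices $i\le d$ into classes according to the value of $\lfloor g^{-1}\log i\rfloor$. Let $i^-$ be the smallest index in the class of $i$, so that $ie^{-g}\le i^-\le i$. Define $q_i^{(\ell)}$ as the smallest element of $\{1,e^{-g},e^{-2g},\ldots\}$ that is at least $\max\{q_{i^-},g/d\}$. Then $q\le q^{(\ell)}\in Q$. Replacing $g$ by $g/4$ refines both the classes and the grid of values, so $q^{(\ell+1)}\le q^{(\ell)}$.

The function $f(y)=q_{\lceil y\rceil}$ on $(0,d]$, extended by zero, is nonincreasing with integral $m$. Hence $\sum_iq_{i^-}\le\sum_if(ie^{-g})\le e^gm$, and
\[
\|q^{(\ell)}\|\le e^g(e^gm+g)\le me^{3g}.
\]
Finally, $q^{(\ell)}$ is a monotone map from at most $J$ classes to at most $J$ values, where $J=1+g^{-1}\log(d/g)$. There are at most $2^{2J}$ such maps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Set $x_0=\eta^2x\ge1$ and $x_\ell=x\exp\{-4\eta2^{-\ell}\}$ for $\ell\ge1$. Say that block $\ell$ \emph{fails} if, for some $p\in\{q^{(\ell)}:q\in A\}$,
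\[
Z^p_{\ell L}\le x_\ell m^{\ell L}\quad\text{but}\quad Z_n^p\ge x_{\ell+1}m^n\ \text{ for some }n\in[\ell L,(\ell+1)L].
\]
Fix such a $p$. For $j\le L$ we have $\|p\|^j\le m^je^{\eta4^{-\ell}}$. We condition on $\F_{\ell L}$ and apply Lemma~\ref{lem:max} with
\[
z=Z^p_{\ell L},\qquad a=x_\ell m^{\ell L},\qquad b=x_{\ell+1}e^{-\eta4^{-\ell}}m^{\ell L}.
\]
For $\ell=0$ we have $a=\eta^2x$ and $b=e^{-3\eta}x$, so $(\sqrt b-\sqrt a)^2\ge(1-5\eta)x$. For $\ell\ge1$ we have $\eta2^{-\ell}\le\log(b/a)\le\eta$ and $x_\ell\ge x/2$. As $m^L\ge512/\eta^2$, this gives
\[
(\sqrt b-\sqrt a)^2\ge a\,\eta^24^{-\ell-1}\ge\frac{\eta^2x}8\left(\frac{m^L}4\right)^\ell\ge16^\ell x.
\]
In both cases $\eta^2b\le a<b$, and $\E[Z^p_{\ell L}]/a\le e^{\eta\ell4^{-\ell}}/x_\ell\le2/(\eta^2x)$. Thus block $\ell$ fails with probability at most
\[
\frac{2N_\ell}{\eta^2x}\exp\{-(1-5\eta)16^\ell x/B\}.
\]

Suppose that no block $\ell\ge\ell_0$ fails, and that
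\begin{equation}\label{eq:start}
Z_n^{q^{(\ell_0)}}\le x_{\ell_0}m^n\qquad\text{for all }q\in A\text{ and }n\le\ell_0L.
\end{equation}
Since $q^{(\ell+1)}\le q^{(\ell)}$, induction on $\ell\ge\ell_0$ shows that $Z_n^{q^{(\ell)}}\le x_{\ell+1}m^n$ for $n\in[\ell L,(\ell+1)L]$. Hence $W_n^q\le x$ for all $n$ and all $q\in A$.

It remains to consider \eqref{eq:start}, which is automatic if $\ell_0=0$. If $\ell_0\ge1$, every $q^{(\ell_0)}$ is nonincreasing with sum at most $me^{h_{\ell_0}}$, so it is dominated by the single vector $\bar q_i=\min\{1,me^{h_{\ell_0}}/i\}$. We have $\|\bar q\|\le m\Lambda$, where $\Lambda=e^{h_{\ell_0}}(1+\log d)$. The maximal inequality for the supermartingale $Z_n^{\bar q}/(m\Lambda)^n$ shows that \eqref{eq:start} fails with probability at most
\[
\Lambda^{\ell_0L}/x_{\ell_0}\le2(1+\log d)^{\ell_0L}/x.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

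As $m\downarrow1$, the distributions that stay away from $\Ex$ die out within a bounded number of generations. Near any point of $\Ex$, on the other hand, we will find enough individuals to repeat the argument of Section~\ref{sec:lower}. The best place to do so is where the variance is largest.

Let $\pi$ be the uniform probability measure on $Q_1$. For a relatively open set $O\subset Q_1$, define
\[
M_n(O)=\int_OZ_n^q\,\pi(dq).
\]
This is a nonnegative martingale, with limit $M_\infty(O)$. In the quantile coupling, a pair $(i,j)\in S_v^q\times S_v^{q'}$ with $i\ne j$ can exist only if $U_v\le\max\{q_2,q_2'\}$. So \eqref{eq:overlap} and \eqref{eq:twopoint} give
\begin{equation}\label{eq:critical}
\E[Z_n^qZ_n^{q'}]\le1+\frac{2d^2\max\{q_2,q_2'\}}{\|q-q'\|},\qquad q\ne q'\text{ in }Q_1.
\end{equation}
As $Q_1$ has dimension $d-1\ge2$, the right-hand side is integrable against $\pi\otimes\pi$. Hence $M_n(O)$ is bounded in $L^2$.

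\begin{lemma}\label{lem:support}
Let $O\subset Q_1$ be relatively open. Almost surely on the event $\{\Ex\cap O\ne\emptyset\}$, we have $M_\infty(O)>0$.
\end{lemma}

\begin{lemma}\label{lem:dim}
Almost surely, $\Ex$ has Hausdorff dimension $d-2$.
\end{lemma}

Assume these lemmas for now. Only one critical distribution has variance $0$, so Lemma~\ref{lem:dim} gives $\Sigma>0$. Only one has variance $d-1$, and its tree is almost surely finite, so $\Sigma<d-1$. For $0<s<d-1$ we have $\E M_\infty(O_s)=\pi(O_s)>0$, and by compactness $M_\infty(O_s)>0$ implies $\Sigma\ge s$. As $s$ is arbitrary, this proves the assertions on $\Sigma$.

For the convergence, put $x_r=\frac{d-2}2\,r\,\eps^{-1}\log(1/\eps)$. Since $\Sigma$ is bounded, it is enough to show that, as $\eps\to0$,
\begin{align}
\p(\Sigma>s,\ W^*(m)<x_r)&\to0\qquad\text{for }0<r<s<d-1,\label{eq:low}\\
\p(\Sigma<s,\ W^*(m)>x_r)&\to0\qquad\text{for }0<s<r.\label{eq:up}
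\end{align}

We start with \eqref{eq:low}. Choose $\eta\in(0,1)$ with $(1+\eta)(d-2)r/s<d-2-\eta$. For an individual $v$, define the convex set
\[
\Delta(v)=\{q\in Q_1:\ v\in T^q\}.
\]
Let $V_n$ consist of the individuals $v$ of generation $n$ with $\pi(\Delta(v)\cap O_s)>0$. Let $D_n$ be the sum of $\pi(\Delta(v))^2$ over all $v$ of generation $n$. The Cauchy-Schwarz inequality gives $M_n(O_s)^2\le D_n\,\#V_n$, while \eqref{eq:overlap} and \eqref{eq:twopoint} give
\[
\E D_n\le\iint e^{-n\|q-q'\|/2}\,\pi(dq)\,\pi(dq')=O(n^{-(d-1)}).
\]
On $\{\Sigma>s\}$ we have $M_\infty(O_s)>0$ by Lemma~\ref{lem:support}. It follows that
\[
\p\big(\Sigma>s,\ \#V_n<n^{d-1-\eta}\big)\to0\qquad\text{as }n\to\infty.
\]
For $v\in V_n$, the convex set $\Delta(v)\cap O_s$ has positive measure, so it contains a rational point $q$. Then $v\in T^{mq}$ by monotonicity. We can therefore apply \eqref{eq:trials} and \eqref{eq:chance} with $n=\lfloor\alpha/\eps\rfloor$, $V=V_n$ and $\Gamma=\{mq:q\in O_s\cap\mathbb Q^d\}$. On the event $\{\#V_n\ge n^{d-1-\eta}\}$, they give
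\[
\p(W^*(m)<x_r\mid\F_n)\le\exp\big\{-c\,\eps^{-(d-2-\eta)+(1+\eta)(d-2)r/s}\big\}.
\]
This tends to zero, which proves \eqref{eq:low}.

For \eqref{eq:up}, consider the compact sets
\[
\{q\in Q:\ 1\le\|q\|\le1+1/N,\ \sigma^2(q)\ge s,\ Z_N^q>0\},\qquad N\ge1.
\]
They decrease to $\{q\in\Ex:\sigma^2(q)\ge s\}$. On $\{\Sigma<s\}$, one of them is therefore empty, say for the random index $N$. If $\eps\le1/N$, every $q\in Q_m$ with $\sigma^2(q)\ge s$ then has $\sup_nW_n^q\le d^N$, which is less than $x_r$ for small $\eps$.

We are left with $A=\{q\in Q_m:\sigma^2(q)\le s\}$. Choose $\eta\in(0,1/10]$ with $(1-5\eta)r\ge(1+\eta)s$, and let $B=(1+\eta)s/(2\eps)$. Since $h_0\le\eps$, we have $\sigma^2(q^{(\ell)})\le s+O(\eps)$, uniformly in $q\in A$ and $\ell$. Thus \eqref{eq:cond} holds for all these $q^{(\ell)}$ when $\eps$ is small, and \eqref{eq:main} yields
\[
\p\Big(\sup_{q\in A}\sup_nW_n^q>x_r\Big)=O\left(\frac{\eps^{d-2}}{\eps^{d-1}x_r}\right)=O\left(\frac1{\log(1/\eps)}\right).
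\]
This proves \eqref{eq:up} and Theorem~\ref{thm:limit}.

\begin{proof}[Proof of Lemma~\ref{lem:support}]
The set $O$ is a countable union of compact sets. It thus suffices to work on the event $F=\{\Ex\cap K\ne\emptyset\}$ for a compact $K\subset O$. We compare the conditional probabilities of $F$ and of $\{M_\infty(O)>0\}$ given $\F_N$.

Let $v=i_1\cdots i_N$ have letters in $\{1,\ldots,d\}$, and let $v_j$ be its ancestor in generation $j$. Define $\underline q(v)\in Q$ by
\[
\underline q_i(v)=\max\{U_{v_{j-1}}:\ 1\le j\le N,\ i_j\ge i\},
\]
with $\max\emptyset=0$. For $q\in Q$, we have $v\in T^q$ if and only if $q\ge\underline q(v)$. Let $I_N$ be the set of $v$ of generation $N$ such that $\Delta(v)$ meets $K$. For $v\in I_N$ put
\[
\delta(v)=1-\|\underline q(v)\|,\qquad\varphi(v)=\frac{\delta(v)}{\delta(v)+\underline q_2(v)},\qquad H_N=\sum_{v\in I_N}\varphi(v).
\]
Almost surely $\delta(v)>0$, because the labels are independent and have densities. Every $q\in\Delta(v)$ satisfies $\|q-\underline q(v)\|=\delta(v)$.

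We first bound the conditional probability of $F$. Let $p\in Q$ with $p_2>0$, and let $\zeta$ be the probability that $T^p$ is infinite. Decomposing according to the first child with infinitely many descendants gives $\zeta=\zeta\sum_ip_i(1-\zeta)^{i-1}\le\zeta(\|p\|-p_2\zeta)$. So
\begin{equation}\label{eq:survival}
\p(T^p\text{ is infinite})\le(\|p\|-1)_+/p_2.
\end{equation}
All of $\Delta(v)$ is dominated by $p=\underline q(v)+\delta(v)(1,\ldots,1)$, which lies in $Q$ and has mean $1+(d-1)\delta(v)$. On $F$, the subtree with this parameter rooted at some $v\in I_N$ is infinite. Therefore
\begin{equation}\label{eq:F}
\p(F\mid\F_N)\le dH_N.
\end{equation}

In the other direction, $\Delta(v)$ contains the simplex $\underline q(v)+\delta(v)Q_1$. Let $Z_n^q(v)$ count the descendants of $v$ in $T^q$ that are $n$ generations below $v$, and set
\[
Y_n(v)=\int_{Q_1}Z_n^{\underline q(v)+\delta(v)y}(v)\,\pi(dy).
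\]
Given $\F_N$, these are martingales of mean $1$, independent for different $v\in I_N$. By \eqref{eq:critical}, their second moments are at most $C/\varphi(v)$, with $C=C(d)$. Hence $\p(Y_\infty(v)>0\mid\F_N)\ge\varphi(v)/C$. If $\Delta(v)\subset O$, then $M_{N+n}(O)\ge\delta(v)^{d-1}Y_n(v)$. Let $G_N\in\F_N$ be the event that $\Delta(v)\subset O$ for all $v\in I_N$. We have shown that
\begin{equation}\label{eq:Mpos}
\p(M_\infty(O)>0\mid\F_N)\ge1-e^{-H_N/C}\qquad\text{on }G_N.
\end{equation}

Almost surely, $G_N$ holds for all large $N$. Indeed, fix a positive integer $J$. If $\delta(v)>d/J$, then rounding $\underline q(v)$ upwards shows that $v\in T^p$ for some $p\in Q\cap J^{-1}\Z^d$ with $\|p\|<1$. These finitely many subcritical trees are almost surely finite. Thus $\delta(v)\le d/J$ for all $v\in I_N$ once $N$ is large. The sets $\Delta(v)$ meet $K$ and have diameter at most $2\delta(v)$, so they then lie in $O$ if $J$ was chosen large enough.

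We conclude with L\'evy's zero-one law. Almost surely on $F$, the left-hand side of \eqref{eq:F} tends to $1$, so $\liminf H_N\ge1/d$. The left-hand side of \eqref{eq:Mpos} then does not tend to $0$, and this forces $M_\infty(O)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Fix $a>0$, and round the points of $\{q\in Q_1:q_2\ge a\}$ upwards to $J^{-1}\Z^d$. This produces $O(J^{d-1})$ vectors $p\in Q$, each with $\|p\|\le1+d/J$ and $p_2\ge a$. By \eqref{eq:survival}, the expected number of them with an infinite tree is $O(J^{d-2})$. The corresponding cubes of side $1/J$ cover $\Ex\cap\{q_2\ge a\}$, so by Fatou's lemma this set almost surely has dimension at most $d-2$. Only one point of $Q_1$ has $q_2=0$, so letting $a\downarrow0$ gives the upper bound.

For the lower bound we use the energy method \cite[Theorem 4.27]{MP}: a compact set has dimension at least $\gamma$ if it carries a nonzero finite measure $\nu$ with
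\[
I_\gamma(\nu)=\iint\|q-q'\|^{-\gamma}\,\nu(dq)\,\nu(dq')<\infty.
\]
Let $0<\gamma<d-2$ and $\nu_n(dq)=Z_n^q\,\pi(dq)$. By \eqref{eq:critical}, we have $\sup_n\E I_\gamma(\nu_n)<\infty$, so almost surely $\liminf_nI_\gamma(\nu_n)<\infty$. The total mass of $\nu_n$ tends to $M_\infty(Q_1)$. This is almost surely positive by Lemma~\ref{lem:support}, since $\Ex$ always contains $(1,0,\ldots,0)$.

Some subsequence of $(\nu_n)$ with bounded energy therefore converges weakly to a nonzero measure $\nu$, and $I_\gamma(\nu)<\infty$ by lower semicontinuity. The measure $\nu$ is carried by each of the decreasing closed sets $\{q\in Q_1:Z_n^q>0\}$, hence by $\Ex$. Letting $\gamma\uparrow d-2$ completes the proof.
\end{proof}

\end{document}
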